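# The limit law of the largest minor of a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times N$ matrix with independent real standard Gaussian entries, where $N/n\to\alpha\in(1,\infty)$. Let $M_n$ be the largest absolute value of its $n\times n$ minors, that is, the volume of the largest parallelotope spanned by its columns. We prove that $\log M_n$, centred by a deterministic sequence and not rescaled, converges to a normal law with variance $\frac12\log\frac{\alpha}{\alpha-1}$. The reason is that the largest Plücker coordinate of a uniformly random $n$-dimensional subspace of $\mathbb R^N$ is deterministic up to a factor $1+o(1)$. The centring exceeds $\frac12\log n!$ by a term of order $\sqrt{n\log n}$. We express it through moments of Gamma type, up to an error $O(\sqrt n(\log n)^{-3/2})$.

## 1. Introduction

*Moments of Gamma type:* The squared determinant of a Gaussian matrix is a product of independent chi-square variables, so its moments are ratios of Gamma functions. Dal Borgo, Hovhannisyan and Rouault [6] and Eichelsbacher and Knichel [10] turned such formulas into mod-Gaussian convergence and precise deviations for Laguerre and Jacobi determinants. Random parallelotopes and simplices are treated in [10, 11]. These results describe one parallelotope. In full dimension its log-volume is close to $\frac12\log n!$ and has variance asymptotic to $\frac12\log n$.

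*The largest minor:* A sample of $N$ vectors in $\mathbb R^n$ spans $\binom Nn$ dependent parallelotopes, and finding the largest is a classical problem. In the worst case its volume can be approximated within $e^{n/2+o(n)}$ in polynomial time [13], and approximation within $c^n$ is NP-hard for some $c>1$ [8]. For random matrices, recent work gives first-order asymptotics for the extreme eigenvalues of principal submatrices [9] and for the least singular value among square submatrices [14]. Closest to our question, [17] uses fixed integer moments of the minors of a Haar frame to obtain estimates on the exponential scale. We know of no earlier limit law for the largest minor when $N$ is proportional to $n$.

*Random energy models:* The log-minors resemble Derrida's random energy model [7]. However, two typical submatrices share a positive fraction of their columns. Even after normalisation, the second moment estimate used below loses a factor $\exp(Cn/\log^2n)$, so it cannot resolve the maximum to constant order. We therefore expose the matrix row by row, as is done for directed polymers [3]. We also use Talagrand's idea of bounding the lower tail of a partition function through the overlap of two replicas [15]. The outcome is an instance of superconcentration in the sense of Chatterjee [4].

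For real standard Gaussian $X$ and $N/n\to\alpha\in(1,\infty)$, we prove that
$$M_n=(1+o_P(1))\,e^{a_n/2}\sqrt{\det XX^t}$$
with deterministic $a_n$. Thus one determinant carries all the fluctuations of the maximum, and a log-normal limit follows. We locate $a_n$ within $O(\sqrt n(\log n)^{-3/2})$. We do not obtain a closed formula that is accurate to $o(1)$.

Section 2 introduces the model, and Section 3 proves a general lower deviation bound. Section 4 states the main theorem and reduces it to three propositions. Section 5 contains the key estimates, from which these propositions are derived in Section 6. Section 7 gives the limit law. Standard facts are listed in the Appendix.

## 2. The model

Throughout, $N/n\to\alpha\in(1,\infty)$ and $n$ is large. Constants $c,C>0$ may depend on $\alpha$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. The letters $S,S'$ denote $n$-subsets of $\{1,\dots,N\}$, and $X_S$ consists of the columns in $S$. Put
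$$H=\log\binom Nn,\qquad g_S=\log\frac{(\det X_S)^2}{\det XX^t}.$$
The numbers $e^{g_S}$ sum to one. They are the squared Plücker coordinates of the row space, which is uniformly distributed and independent of $\det XX^t$.

### 2.1. Exposing the rows

At *level* $m\in\{0,\dots,n\}$, let $A$ consist of the first $n-m$ rows, and let $\mathcal F_m=\sigma(A)$ and $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_m]$. Let $P$ and $P_S$ be the orthogonal projections onto $\ker A$ and $\ker A\cap\mathbb R^S$. Their ranks are $D=N-n+m$ and $m$. Set
$$g_{S,m}=\log\frac{\det A_SA_S^t}{\det AA^t},$$
so that $g_{S,n}=0$ and $g_{S,0}=g_S$. If $x$ is the next row, then
$$\xi_S:=g_{S,m-1}-g_{S,m}=\log\frac{|P_Sx|^2}{|Px|^2}.$$
Given $\mathcal F_m$, this is the logarithm of a Beta variable, with cumulant generating function
$$\lambda_m(\sigma)=\log\frac{\Gamma(m/2+\sigma)\,\Gamma(D/2)}{\Gamma(m/2)\,\Gamma(D/2+\sigma)}.$$
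Put $\Lambda_m=\sum_{j\le m}\lambda_j$ and $\Lambda=\Lambda_n$. In the notation of [10], $\Lambda(\sigma)=L(n,0,\frac12;\sigma)-L(n,N-n,\frac12;\sigma)$. The series for the trigamma function gives
$$\lambda_j''(\sigma)\asymp (j+\sigma)^{-1}\qquad(1\le j\le n,\ 0\le\sigma\le n).\tag{2.1}$$

### 2.2. The first moment threshold

Define
$$a^*=\min_{\sigma\in\mathbb N}\frac{H+\Lambda(\sigma)}{\sigma},$$
and let $s$ be a minimiser.

**Lemma 2.1.** *We have $s^2\asymp n/\log n$. With $\nu=n(N-n)/(2N)$ and $\ell=\log(\nu^2/H)$,*
$$a^*=-H+\sqrt{2H\big(\ell+\log\ell+3-\log2+O(\ell^{-1}\log\ell)\big)}.$$

*Proof.* The derivative of $(H+\Lambda(\sigma))/\sigma$ has the sign of $\int_0^\sigma t\Lambda''(t)\,dt-H$. By (2.1) the integral is of order $\sigma^2\log(2n/\sigma)$ for $1\le\sigma\le n$. This gives the order of $s$.

For $1\le t\le n$ we have $\Lambda''(t)=2\log(\nu/t)+O(1/t+t/n)$. Since $\Lambda(0)=0$ and $\Lambda(1)=-H$, integration yields
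$$\Lambda(\sigma)=-H\sigma+\sigma^2y+O(\sigma\log n),\qquad y=\log(\nu/\sigma)+\tfrac32,$$
for $1\le\sigma\le\sqrt n$. The minimum of $H/\sigma+\sigma y$ is attained at $\sigma^2=H/(y-1)$ and equals $\sqrt{2H(2y+O(1/y))}$. At this point $2y=\ell+\log(y-1)+3$, which gives the formula. Rounding $\sigma$ changes the minimum by $o(1)$. ∎

We use the scales
$$\tau=\frac s{\sqrt n}\asymp(\log n)^{-1/2},\qquad \Delta=s^2\tau^2=n\tau^4,\qquad \kappa=(\log n)^{1/10},\qquad m_1=\lceil\kappa s\rceil .$$
Note that $s\ll\Delta\ll s^2$. By (2.1), $\Lambda_m''\ge1$ on $[0,3s]$ for all $m\ge m_1$.

### 2.3. Pairs of minors

For an ordered pair $(S,S')$ put
$$r=|S\cap S'|,\qquad d=n-r,\qquad u=|r/n-n/N|,\qquad q_m=\operatorname{tr}(P_SP_{S'}).$$
The pair is *near* if its distance $d$ is at most $n/\log^3n$, and *far* otherwise. Only $e^{o(\Delta)}$ sets lie within distance $2n/\log^3n$ of a given set. By Hoeffding's inequality, at most $e^{2H-2nu^2}$ pairs have a given value of $r$.

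## 3. Lower deviations for sums of weights

Fix $C_1$ and let $1\le k\le m$. Constants in this section depend only on $C_1$.

Call a bounded function $\omega\ge0$ on $\mathbb R^{k\times m}$ *tame* if it vanishes for $\|Y\|>C_1\sqrt m$ and $\omega(YO)=\omega(Y)$ for all orthogonal $O$. Call a field $V:\mathbb R^{k\times m}\to\mathbb R^{k\times m}$ *tame* if $\|V\|\le C_1\sqrt m$ and $V(YO)=V(Y)O$. Let $G$ be a $k\times N$ standard Gaussian matrix.

**Lemma 3.1.** *Let $U,U':\mathbb R^m\to\mathbb R^N$ be isometries, and suppose that $R=U^tU'$ satisfies $|R|^2\le\theta\le c$. Evaluate tame $\omega,V$ at $GU$ and tame $\omega',V'$ at $GU'$. Then, for $0\le t\le48$,*
$$\mathbb E\big[\omega\,\omega'\,e^{t\operatorname{tr}(VRV'^t)}\big]\le e^{Ck\theta}\,\mathbb E\omega\;\mathbb E\omega'.$$

*Proof.* The density of $(GU,GU')$ with respect to an independent pair $(Y,Y')$ is at most
$$\det(I-RR^t)^{-k/2}\exp\operatorname{tr}\big(Y(I-RR^t)^{-1}RY'^t\big).$$
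Replace $(Y,Y')$ by $(YO,Y'O')$ with independent Haar matrices $O,O'$. By Cauchy–Schwarz it suffices to prove
$$\mathbb E\exp\operatorname{tr}(BOQO'^tB'^t)\le e^{Ck|Q|^2}$$
whenever $\|B\|,\|B'\|\le C_1\sqrt m$ and $\|Q\|\le c$.

The matrix $BO$ is a $k\times k$ matrix of norm at most $C_1\sqrt m$ times a uniform $k\times m$ frame. Realise this frame as the polar factor of a Gaussian matrix $G_1$. The conditional expectation of $G_1$ given the frame is a multiple of the frame, with factor at least $c\sqrt m$. Do the same for $B'O'$. By Jensen's inequality the expectation is at most $\mathbb E\exp\operatorname{tr}(B_1G_1QG_1'^t)$, where $\|B_1\|\le C$. Integrating out $G_1'$ bounds this by $\mathbb Ee^{C|G_1Q|^2}\le e^{C'k|Q|^2}$. ∎

**Proposition 3.2.** *Let $Z=\sum_i\omega_i(GU_i)$ be a finite sum with $\mathbb EZ=1$, where the $U_i$ are isometries and the $\omega_i$ are tame and Lipschitz. Write $\nabla\omega_i=\omega_iV_i+\varrho_i$ with tame $V_i$, and put $\bar\omega_i=\omega_i(1+|V_i|)+|\varrho_i|$. Suppose that $|U_i^tU_j|^2\le\theta\le c$ for all pairs outside a set $\mathcal X$. If $L\ge C(1+k\theta)$ and*
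$$\sum_i\mathbb E|\varrho_i|\le e^{-3L},\qquad \sum_{(i,j)\in\mathcal X}\mathbb E[\bar\omega_i\bar\omega_j]\le e^{-5L},$$
*then $\mathbb P(Z\le e^{-L})\le e^{-L/2}$.*

*Proof.* With $\Psi_{ij}=\operatorname{tr}(V_iU_i^tU_jV_j^t)$ we have
$$|\nabla Z|^2\le2\sum_{i,j}\big(\omega_i\omega_j\Psi_{ij}+|\varrho_i||\varrho_j|\big).$$
The functions $|\varrho_i|$ are tame, and $(\Psi_{ij}-L/8)_+\le e^{48\Psi_{ij}-6L}$. Lemma 3.1 therefore gives
$$\mathbb EZ^2\le 2e^{Ck\theta},\qquad \mathbb E\big(|\nabla Z|^2-\tfrac L4Z^2\big)_+\le4e^{Ck\theta-6L}+2e^{-5L}\le e^{-4L}.$$

Let $f$ be $\log Z$ truncated to $[-L,0]$. For $|t|\le1$ we have $e^{tf}\le e^L\,\mathbb Ee^{tf}$, and hence
$$\mathbb E[|\nabla f|^2e^{tf}]\le(L/4+1)\,\mathbb Ee^{tf}.$$
The Gaussian logarithmic Sobolev inequality and Herbst's argument give $\mathbb Ee^f\,\mathbb Ee^{-f}\le e^{L/4+1}$. Also $\mathbb Ee^f\ge\mathbb E\min(Z,1)\ge1/(4\,\mathbb EZ^2)$. Apply Markov's inequality to $e^{-f}$. ∎

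## 4. Main Theorem

**Theorem 4.1.** *Let $X$ be a real standard Gaussian $n\times N$ matrix with $N/n\to\alpha\in(1,\infty)$. There are deterministic numbers $a_n$ with*
$$a^*-C\sqrt n\,(\log n)^{-3/2}\le a_n\le a^*$$
*such that $\max_Sg_S-a_n\to0$ in probability.*

The proof follows the conditional Chernoff bound for the number of $S$ with $g_S\ge a$. Put
$$\Theta=s(a^*-a)=H+\Lambda(s)-sa,$$
and call a sequence $a=a(n)$ *admissible* if $\Theta=O(\Delta)$. The constants $c,C$ below do not depend on the constant implied here.

Let $J=\mathbb Z\cap[s/3,3s]$. For $m\ge m_1$ define
$$h_{S,m}(\sigma)=\sigma(g_{S,m}-a)+\Lambda_m(\sigma),\qquad \varphi_{S,m}=\min_{\sigma\in J}e^{h_{S,m}(\sigma)},\qquad Z_m(a)=\sum_S\varphi_{S,m}.$$
Then
$$\mathbb P\big(\max_S g_S\ge a\mid\mathcal F_m\big)\le Z_m(a),\qquad \mathbb E\varphi_{S,m}\le\mathbb Ee^{h_{S,m}(s)}=e^{\Theta-H}.\tag{4.1}$$

The next three propositions say that $Z_{m_1}$ is large slightly below $a^*$, that it is concentrated, and that the bound it gives is attained.

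**Proposition 4.2.** *There is $C_0$ such that $\mathbb P\big(Z_{m_1}(a^*-C_0\Delta/s)\ge e^\Delta\big)\to1$.*

**Proposition 4.3.** *For admissible $a$, $\operatorname{Var}\log(1+Z_{m_1}(a))\le s^2(\log n)^{-1/60}$.*

**Proposition 4.4.** *For admissible $a$ and fixed $\varepsilon>0$,*
$$\mathbb P\big(Z_{m_1}(a)\ge e^{\varepsilon s},\ \max_S g_S<a-\varepsilon\big)\to0.$$

*Proof of Theorem 4.1.* The function $a\mapsto\mathbb E\log(1+Z_{m_1}(a))$ is continuous. It is at most $\log2$ at $a^*$ by (4.1), and at least $\Delta/2$ at $a^*-C_0\Delta/s$ by Proposition 4.2. Choose $a_n$ in between at which it equals $s/\log\log n$. Note that $\Delta/s\asymp\sqrt n(\log n)^{-3/2}$.

By Proposition 4.3, $0\le\log Z_{m_1}(a_n)\le 2s/\log\log n$ with probability tending to one. The slopes of $a\mapsto\log Z_{m_1}(a)$ lie in $[-3s,-s/3]$. So for fixed $\varepsilon>0$, with probability tending to one,
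$$Z_{m_1}(a_n+\varepsilon)\le e^{-\varepsilon s/4},\qquad Z_{m_1}(a_n-\varepsilon)\ge e^{\varepsilon s/4}.$$
Now (4.1) and Proposition 4.4 give $\mathbb P(|\max_S g_S-a_n|>2\varepsilon)\to0$. ∎

## 5. The key asymptotics

### 5.1. One row

Let $\sigma_S\in J$ attain the minimum in $\varphi_{S,m}$. Since $h_{S,m}''\ge1$,
$$h_{S,m}(\sigma)-h_{S,m}(\sigma_S)\ge k(k-1)/2\qquad\text{for }\sigma\in J,\ k=|\sigma-\sigma_S|.\tag{5.1}$$
For $m>m_1$ put
$$w_S=e^{\sigma_S\xi_S-\lambda_m(\sigma_S)},\qquad \eta_S=\xi_S-\lambda_m'(\sigma_S).$$
We have $h_{S,m-1}(\sigma)=h_{S,m}(\sigma)+\sigma\xi_S-\lambda_m(\sigma)$. By (5.1) and (2.1), $h_{S,m-1}(\sigma)-h_{S,m-1}(\sigma_S)$ is at least $k(k-1)/2-k|\eta_S|-Ck^2/m$. Hence
$$w_S\,e^{-|\eta_S|-2\eta_S^2-C/m}\le\frac{\varphi_{S,m-1}}{\varphi_{S,m}}\le w_S.\tag{5.2}$$

Let $\langle\cdot\rangle$ denote the average with weights $\varphi_{S,m}/Z_m$, and let $W_m=Z_{m-1}/Z_m$. Since $\mathbb E_mw_S=1$ and $\mathbb E_m[w_S\eta_S^2]\le C/m$,
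$$1-\frac C{\sqrt m}\le\mathbb E_mW_m\le1,\qquad \mathbb E_m(W_m-1)^2\le\mathbb E_m\langle w_S\rangle^2-1+\frac C{\sqrt m}.\tag{5.3}$$

**Lemma 5.1.** *For $m\ge m_1$ and $\sigma,\sigma'\in J$,*
$$\log\mathbb E_me^{\sigma\xi_S+\sigma'\xi_{S'}}-\lambda_m(\sigma)-\lambda_m(\sigma')\le2\sigma\sigma'\Big[\Big(1+\frac{Cs^2}{m^2}\Big)\frac{q_m}{m^2}-\frac1D\Big]+\frac{Cs^3}{n^2}.$$
*In particular, the left side is always at most $Cs$.*

*Proof.* Let $\rho_i$ be the cosines of the principal angles between the ranges of $P_S$ and $P_{S'}$, so that $\sum\rho_i^2=q_m$. Write $\prod_i(1-t\rho_i^2)^{-1/2}=\sum_j b_jt^j$. Then, for small $y,z$,
$$\mathbb E_me^{(y|P_Sx|^2+z|P_{S'}x|^2)/2}=\sum_jb_j\,(yz)^j\big((1-y)(1-z)\big)^{-m/2-j}.$$
Compare the coefficients of $y^\sigma z^{\sigma'}$. With $(\cdot)_j$ the rising factorial,
$$\frac{\mathbb E_m|P_Sx|^{2\sigma}|P_{S'}x|^{2\sigma'}}{\mathbb E_m|P_Sx|^{2\sigma}\;\mathbb E_m|P_{S'}x|^{2\sigma'}}=\sum_jb_j\frac{(-\sigma)_j(-\sigma')_j}{(m/2)_j^2}\le\prod_i\Big(1-\frac{4\sigma\sigma'}{m^2}\rho_i^2\Big)^{-1/2}.$$
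The length $|Px|$ is independent of $(\xi_S,\xi_{S'})$. Passing to these variables therefore multiplies the ratio by
$$\frac{(D/2)_\sigma(D/2)_{\sigma'}}{(D/2)_{\sigma+\sigma'}}=\exp\big(-2\sigma\sigma'/D+O(s^3/n^2)\big).\qquad∎$$

### 5.2. The overlap of two kernels

For a typical pair, the two terms in the bracket of Lemma 5.1 cancel. We prove this first uniformly over pairs, and then more precisely near level $m_1$.

Put $c_r=nd/r\in[0,\infty]$. Let $\mathcal G_m\in\mathcal F_m$ be the event that
$$q_j\le\frac{j^2}{j+c_r}+j\,n^{-1/30}\qquad\text{for all far pairs and all }j\ge m.$$

**Lemma 5.2.** $\mathbb P(\mathcal G_{m_1})\ge1-e^{-n}$.

*Proof.* Fix a far pair. At level $j$ let $v=P_Sx/|P_Sx|$, $v'=P_{S'}x/|P_{S'}x|$ and $\theta=q_j/j$. Then
$$q_{j-1}=q_j-|P_{S'}v|^2-|P_Sv'|^2+(v\cdot v')^2.\tag{5.4}$$
Let $\delta_j$ be the largest of the deviations of $|P_{S'}v|$, $|P_Sv'|$ and $|v\cdot v'|$ from $\sqrt\theta$, $\sqrt\theta$ and $\theta$ respectively. Since $\delta_j\le1$, Gaussian concentration and the Hanson–Wright inequality give $\mathbb E_je^{cj\delta_j^2}\le2$. By a union bound, with probability at least $1-e^{-n}$ all pairs satisfy $\sum_jj\delta_j^2\le Cn$. Assume this.

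By (5.4), $q_{j-1}\le q_j-2\theta+\theta^2+C\delta_j$. The map $q\mapsto q-2q/j+q^2/j^2$ is increasing and $1$-Lipschitz on $[0,j]$. The function $\bar q(j)=j^2/(j+c_r)$ is convex, solves $\bar q'=2\bar q/j-\bar q^2/j^2$, and satisfies $\bar q(n)=r=q_n$. Induction gives
$$q_j\le\bar q(j)+C\sum_i\delta_i\le\bar q(j)+C\sqrt{n\log n}.$$
This suffices for $j\ge n^{5/8}$.

Since $|v\cdot v'|\le|P_Sv'|$, (5.4) also gives
$$q_{j-1}\le q_j-|P_{S'}v|^2\le q_j\Big(1-\frac1{2j}\Big)+\delta_j^2.$$
Start at $j=\lceil n^{3/4}\rceil$, where $q_j\le C\sqrt n\log^3n$. At $j=\lceil n^{5/8}\rceil$ we obtain $q_j\le Cn^{7/16}\log^3n+Cn^{3/8}\le n^{0.45}$. Further rows can only decrease $q_j$, and $n^{0.45}\le m_1n^{-1/30}$. ∎

A direct calculation gives $\frac1{m+c_r}-\frac1D\le\frac{Cu}{m+d}$. So on $\mathcal G_m$, for far pairs, the left side in Lemma 5.1 is at most
$$\beta_m=\frac{Cs^2u}{m+d}+\frac{Cs^2}m\,n^{-1/30}.\tag{5.5}$$

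At a level $m\in\{m_1,m_1+1\}$, call a pair *good* if
$$u\le2\sqrt\kappa\,\tau\qquad\text{and}\qquad q_m\le(1+\kappa^{-1/5})\,m^2/D.$$
Good pairs are far and have $q_m=O(\kappa^2\tau^2)$.

**Lemma 5.3.** *Let $m\in\{m_1,m_1+1\}$, fix a pair with $u\le2\sqrt\kappa\tau$, and let $\mathcal N$ be the event that it is not good. Then*
$$\mathbb E\big[e^{s(g_{S,m}+g_{S',m})}1_{\mathcal N}\big]\le\big(\mathbb Ee^{sg_{S,m}}\big)^2\exp(-c\kappa^{3/2}s^2).$$

*Proof.* Here $r\asymp d\asymp n$. Let $T=S\cap S'$, $\Omega=(A_T^tA_T)^{-1}$ and $B=A_{S\setminus T}$. Project the columns of $B$ onto the orthogonal complement of the range of $A_T$. This gives a $(d-m)\times d$ Gaussian matrix $B_0$.

Let $V$ be a $d\times m$ orthonormal basis of $\ker B_0$, and put $Y=\Omega A_T^tBV$. Then $Y=\Omega^{1/2}\Xi$, where $\Xi$ is an $r\times m$ standard Gaussian matrix. The range of $P_S$ is $\{(-Yy,Vy):y\in\mathbb R^m\}$. Block elimination gives
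$$\det A_SA_S^t=\det(A_T^tA_T)\,\det(B_0B_0^t)\,\det(I+Y^tY).\tag{5.6}$$
Define $B_0',\Xi',Y'$ likewise for $S'$. The matrices $A_T,B_0,B_0',\Xi,\Xi'$ are independent, and
$$q_m=\big|(I+Y^tY)^{-1/2}\,\Xi^t\Omega\,\Xi'\,(I+Y'^tY')^{-1/2}\big|^2.$$

Put $L=\kappa^{3/2}s^2=o(n)$. By (A3), outside probability $e^{-cn}$ we have $\|\Omega\|\le C/n$, and $\operatorname{tr}\Omega$ and $\operatorname{tr}\Omega^2$ equal $r/d$ and $rn/d^3$ up to factors $1+O(n^{-1/4})$. By (A1) and Gaussian concentration, outside a further probability $Ce^{-L}$,
$$Y^tY\succeq(1-C\sqrt{L/n})\operatorname{tr}\Omega\cdot I,\qquad \|\Omega\Xi\|\le(1+C\sqrt{L/n})\,|\Omega|,$$
$$|\Xi^t\Omega\Xi'|\le\|\Omega\Xi\|\,(m+C\sqrt L).$$
These bounds imply
$$q_m\le(1+C\kappa^{-1/4})\frac{m^2r}{nd}\le(1+\kappa^{-1/5})\frac{m^2}D.$$
Hence $\mathbb P(\mathcal N)\le Ce^{-L}$.

Now insert (5.6). The factors containing $B_0,B_0'$ split off by independence. Apply Hölder's inequality with exponent four to the rest. We have
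$$\big(\mathbb E\det(A_T^tA_T)^{8s}\big)^{1/4}\le e^{Cs^2}\big(\mathbb E\det(A_T^tA_T)^s\big)^2,$$
because all the chi-square factors have at least $cn$ degrees of freedom. Also $\det(I+Y^tY)\le(1+\|\Omega\||\Xi|^2/m)^m$. Since $sm=o(n)$, (A2) gives $\mathbb E\det(I+Y^tY)^{4s}\le e^{Csm}$. Finally, (5.6) shows that
$$\mathbb E\det(A_T^tA_T)^s\;\mathbb E\det(B_0B_0^t)^s\le\mathbb E\det(A_SA_S^t)^s.$$
Altogether,
$$\mathbb E\big[\det(A_SA_S^t)^s\det(A_{S'}A_{S'}^t)^s1_{\mathcal N}\big]\le e^{C\kappa s^2-L/4}\big(\mathbb E\det(A_SA_S^t)^s\big)^2.$$
The row space of $A$ determines $\mathcal N$ and is independent of $\det AA^t$. Divide by $\mathbb E\det(AA^t)^{2s}\ge(\mathbb E\det(AA^t)^s)^2$ to conclude. ∎

### 5.3. Sums over pairs

**Lemma 5.4.** *Let $a$ be admissible and $m\ge m_1$. Write $\varphi\varphi'=\varphi_{S,m}\varphi_{S',m}$.*

(a) $\mathbb E\sum_{\rm near}\varphi\varphi'\le e^{-s^2/5}$.

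(b) $\mathbb E\big[1_{\mathcal G_m}\sum_{\rm far}\varphi\varphi'\,e^{nu^2}\big]\le e^{2\Theta+C\Delta}$.

(c) *If $m\le m_1+1$, then with probability at least $1-e^{-s^2}$ the far pairs that are not good satisfy $\sum\varphi\varphi'\le e^{-\kappa s^2}$.*

*Proof.* (a) We have $\mathbb E\varphi\varphi'\le\mathbb E\varphi^2$. Bound the two factors of $\varphi^2$ using the exponents $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Since $\Lambda_m''\ge1$, this gives $\mathbb E\varphi^2\le\exp(\Theta-H-\lfloor s/2\rfloor\lceil s/2\rceil)$. There are $e^{H+o(\Delta)}$ near pairs.

(b) Use the exponent $s$ in both factors and iterate (5.5). This gives
$$\mathbb E[1_{\mathcal G_m}\varphi\varphi']\le\exp\Big(2\Theta-2H+\sum_j\beta_j\Big).$$
Moreover,
$$\sum_j\beta_j\le Cs^2u\log(2n/d)+o(\Delta)\le nu^2/2+C\Delta.$$
For the last step, either $u$ is below a small constant and $d\asymp n$, or it is not and $s^2\log\log n=o(nu^2)$. Now sum over pairs using Section 2.3.

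(c) Apply (b) and Lemma 5.2 to the pairs with $u>2\sqrt\kappa\tau$, and Lemma 5.3 to the others. Then use Markov's inequality. ∎

### 5.4. Clusters of large minors

**Lemma 5.5.** *Let $a$ be admissible and fix $\varepsilon>0$. With probability at least $1-e^{-\Delta}$, no set is near to more than $e^{\varepsilon s}$ sets $S$ with $g_S\ge a$.*

*Proof.* Let $k\ge2$ and $p\le s/k$. Suppose that each of $S_1,\dots,S_k$ has $p$ *private* elements, which lie in none of the other sets. We claim that
$$\mathbb P(g_{S_i}\ge a\text{ for all }i)\le\exp(\Theta-H-cps\log k).\tag{5.7}$$
Let $T_i$ be $S_i$ without its private elements. Then $(\det X_{S_i})^2=\det(X_{T_i}^tX_{T_i})\,\Pi_i$. Given the non-private columns, the $\Pi_i$ are independent copies of a product $\Pi=\chi_1^2\cdots\chi_p^2$ of independent chi-square variables. Apply Hölder's inequality to the first factors and divide by $\mathbb E\det(XX^t)^s$:
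$$\mathbb E\exp\Big(\frac sk\sum_ig_{S_i}\Big)\le e^{\Lambda(s)}\frac{(\mathbb E\Pi^{s/k})^k}{\mathbb E\Pi^s}.$$
Since $(\log\Gamma)''(y)\ge1/y$,
$$\log\frac{\mathbb E\Pi^s}{(\mathbb E\Pi^{s/k})^k}\ge s\sum_{j\le p}\int_0^1\log\frac{j/2+ts}{j/2+ts/k}\,dt\ge cps\log k.$$
This proves (5.7). The same bound holds if the complements $S_i^c$ have $p$ private elements each. Indeed, $e^{g_S}$ is also the squared Plücker coordinate at $S^c$ of the uniformly distributed subspace $\ker X$.

Call $S$ a solution if $g_S\ge a$. Take $k=2$ and $p=p_1=\lceil B\Delta/s\rceil$ with $B$ a large constant. By (5.7), outside probability $e^{-2\Delta}$ no two solutions have distance between $p_1$ and $2n/\log^3n$. A violation of the lemma then gives more than $e^{\varepsilon s}$ solutions within distance $p_1$ of one solution $S_0$.

Let $p_0=\lfloor\varepsilon s/(10\log N)\rfloor$. Greedily select $e^{\varepsilon s/2}$ of these solutions whose pairwise symmetric differences have more than $4p_0$ elements. Fix a constant $k$. We have $(Ck\log p_1)^{2p_1}=e^{o(s)}$, so by (A4) some $2k+1$ of the sets $S\triangle S_0$ form a sunflower.

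At least $2k$ of its petals have more than $2p_0$ elements. Hence either $k$ petals have $p_0$ elements outside $S_0$, or $k$ petals have $p_0$ elements inside $S_0$. In both cases (5.7) applies with $p=p_0$. There are at most $e^{H+o(\Delta)}$ such $k$-tuples, and $p_0s\asymp\varepsilon\Delta$. For large $k$ their total probability is at most $e^{-2\Delta}$. ∎

## 6. Proofs of the three propositions

### 6.1. Proof of Proposition 4.2

*Step 1: a lower tail for one row.* Let $m>m_1$, and suppose that $\mathbb E_m\langle w_S\rangle^2\le e^\gamma$. Put $\overline W_m=\max(W_m,e^{-n})$. We show that $\overline W_m=W_m$ outside conditional probability $e^{-cm}$, and that
$$\big(\mathbb E_m(\log\overline W_m)_-^p\big)^{1/p}\le C+Cs\sqrt{(p+\gamma)/m}\qquad(1\le p\le\log n).\tag{6.1}$$

Let $\tilde\xi_S$ be $\xi_S$ truncated to $[\lambda_m'(0)-1,\lambda_m'(0)+1]$, and put
$$\widetilde W=\big\langle e^{\sigma_S\tilde\xi_S-\lambda_m(\sigma_S)}\big\rangle,\qquad W^\circ=\big\langle w_S1_{\tilde\xi_S=\xi_S}\big\rangle.$$
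By (5.2), $W_m\ge cW^\circ$. Also $\widetilde W\ge e^{-Cs}$ and $\mathbb E_m(\widetilde W-W^\circ)\le e^{Cs-cm}$. Since $m\gg s$, we get $W_m\ge c\widetilde W$ outside probability $e^{-cm}$.

Chebyshev's inequality under the tilt $w_S$ gives $\mathbb E_mW^\circ\ge\frac12$. By the Paley–Zygmund inequality, $\widetilde W\ge\frac14$ with probability at least $e^{-\gamma}/16$. As a function of the uniform unit vector $Px/|Px|$, the variable $\log\widetilde W$ is $Cs\sqrt{D/m}$-Lipschitz. It is therefore sub-Gaussian with parameter $Cs/\sqrt m$, and (6.1) follows.

*Step 2: the second moment.* Take $\Theta=C_0\Delta$. Let $\mathcal E_m$ be the event that $\mathcal G_m$ holds and that, at level $m$,
$$\sum_{\rm near}\varphi\varphi'\le e^{-s^2/10},\qquad \sum_{\rm far}\varphi\varphi'e^{nu^2}\le e^{3\Theta}.$$
If $C_0$ is large, Lemmas 5.2 and 5.4 show that all the $\mathcal E_m$ hold with probability tending to one.

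On $\mathcal E_m\cap\{Z_m\ge1\}$, the pairs that are near or have $u>2\sqrt{C_0}\,\tau^2$ carry total weight at most $2e^{-\Theta}$. By Lemma 5.1 they contribute at most $e^{-\Theta/2}$ to $\mathbb E_m\langle w_S\rangle^2$. By (5.5), Step 1 therefore applies with
$$\gamma=\gamma_m=C\sqrt{C_0}\,\tau^4+C(s^2/m)\,n^{-1/30}.$$

*Step 3: summing the losses.* We bound $-\mathbb E_m\log\overline W_m$ on $\mathcal E_m\cap\{Z_m\ge1\}$. For $m<n^{0.99}$ use (6.1) with $p=1$. These bounds sum to $o(\Delta)$.

For $m\ge n^{0.99}$, (5.3) gives $\mathbb E_m(W_m-1)^2\le v:=C\sqrt{C_0}\,\tau^4$. We have
$$-\log\overline W_m\le(1-W_m)+(1-W_m)^2+(\log\overline W_m)_-1_{W_m<1/2}.$$
The last event has probability at most $4v$. Hölder's inequality and (6.1) with $p=\log(1/v)$ give
$$-\mathbb E_m\log\overline W_m\le C/\sqrt m+Cv\big(1+s\sqrt{p/m}\big).$$
These bounds sum to at most $Cnv\le C\sqrt{C_0}\,\Delta$.

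By (6.1) and $\mathbb E_mW_m\le1$, the conditional second moments of the $\log\overline W_m$ sum to $O(n+s^3)=o(\Delta^2)$. Stop at the first level at which $\mathcal E_m\cap\{Z_m\ge1\}$ fails. By Doob's inequality, with probability tending to one,
$$\log Z_m\ge\log Z_n-C\sqrt{C_0}\,\Delta$$
up to and including the stopping level.

The definition of $a^*$ gives $\log Z_n\ge\Theta/3=C_0\Delta/3$. For large $C_0$ we conclude that $Z_m\ge e^\Delta$ up to and including the stopping level. Thus the process can only stop because some $\mathcal E_m$ fails, which has probability $o(1)$. ∎

### 6.2. Proof of Proposition 4.3

Let $m=m_1+1$. The variable $\log(1+Z_{m_1})$ is a symmetric function of the first $n-m_1$ rows. By the Efron–Stein inequality, its variance is at most $n\,\mathbb EQ^2$, where
$$Q=\log\frac{1+Z_mW_m}{1+Z_m}.$$
Since $g_{S,j}\le0$ and $|a|\le Cn$, we have $|Q|\le\min(n^2,|\log W_m|)$. If $Z_m<e^{-s}$, then $\mathbb E_mQ^2\le2e^{-s}$.

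By Lemma 5.4, outside probability $e^{-cs^2}$ the pairs that are not good satisfy $\sum\varphi\varphi'\le e^{-cs^2}$. Condition on $\mathcal F_m$, assuming this bound and $Z_m\ge e^{-s}$. Lemma 5.1 and (5.3) give
$$\mathbb E_m(W_m-1)^2\le v:=C\tau^2\kappa^{-1/5}.\tag{6.2}$$

It remains to control the lower tail of $W_m$. Let $U_S$ be an isometry from $\mathbb R^m$ onto the range of $P_S$. Let $\chi$ be a radial $1$-Lipschitz cutoff on $\mathbb R^m$ that equals one for $|y|^2\in[m/2,2m]$ and vanishes for $|y|^2\notin[m/4,4m]$. Put
$$\omega_S(y)=\chi(y)\,|y|^{2\sigma_S}\big/\mathbb E(\chi_m^2)^{\sigma_S},$$
evaluated at $y=U_S^tx$. Then $\mathbb E_m\langle\omega_S\rangle\in[\frac12,1]$.

Apply Proposition 3.2 to $\langle\omega_S\rangle$ divided by its mean. Take $k=1$, $\theta=C\kappa^2\tau^2$ and $V_S=2\sigma_Sy/|y|^2$ on the support of $\chi$. Let $\mathcal X$ be the set of pairs that are not good. The remainders $\varrho_S$ come from $\nabla\chi$ and have mean at most $e^{-cm}$. The set $\mathcal X$ contributes at most $e^{Cs-cs^2}$. Hence
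$$\mathbb P\big(\langle\omega_S\rangle\le e^{-L}/2\mid\mathcal F_m\big)\le e^{-L/2}\qquad(C\le L\le\log^2n).$$

Outside probability $e^{-L}$ we also have $3s\,|\log(|Px|^2/D)|\le L$. In that case (5.2) gives $W_m\ge ce^{-L}\langle\omega_S\rangle$. So $\mathbb P(W_m\le ce^{-2L}\mid\mathcal F_m)\le2e^{-L/2}$ in the same range of $L$. Together with (6.2), this yields $\mathbb E_mQ^2\le Cv\log^2(1/v)$. Therefore
$$n\,\mathbb EQ^2\le Cs^2(\log n)^{-1/50}(\log\log n)^2.\qquad∎$$

### 6.3. Proof of Proposition 4.4

Let $m=m_1$, let $G$ consist of the last $m$ rows, and let $U_S$ be as in Section 6.2. Put
$$\mu=\mathbb E\log\det(GPG^t),\qquad \zeta(Y)=\log(\det Y)^2-\mu,\qquad \epsilon_n=\log\det(GPG^t)-\mu.$$
Then
$$g_S=g_{S,m}+\zeta(GU_S)-\epsilon_n.\tag{6.3}$$
The variable $\epsilon_n$ is independent of $\mathcal F_m$ and tends to zero in probability. For $0\le\sigma\le3s$ it satisfies $0\le\log\mathbb Ee^{\sigma\epsilon_n}\le Cs^2m/n=o(s)$.

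*Step 1: choosing a family.* Let $\mathcal B$ be the event that $\epsilon_n>\Delta/(2s)$, or that the conclusion of Lemma 5.5 fails for $a-\Delta/s$ and $\varepsilon/2$. With probability tending to one, the following three statements hold:

- $\mathbb P(\mathcal B\mid\mathcal F_m)\le e^{-\Delta/4}$.
- The bound in Lemma 5.4(c) is valid.
- The sets for which $\sigma_S$ is an endpoint of $J$ contribute at most $1$ to $Z_m$. This follows from (5.1) and (4.1).

Condition on $\mathcal F_m$, assuming these statements and $Z_m\ge e^{\varepsilon s}$.

If $\sigma_S$ is not an endpoint of $J$, then $|h_{S,m}'(\sigma_S)|\le C\log\kappa$. By pigeonholing, there is a family $\mathcal A$ of such sets with a common $\sigma_S=\sigma$ and with $g_{S,m}\in[b,b+1/s]$, for which
$$|\mathcal A|\,p\ge e^{\varepsilon s-o(s)},\qquad\text{where } t=a-b,\quad p=e^{\Lambda_m(\sigma)-\sigma t}.$$
Since $t=\Lambda_m'(\sigma)+O(\log\kappa)$, we have $\varphi_{S,m}\ge p\ge e^{-Cs^2\log\kappa}$ on $\mathcal A$. The bound in Lemma 5.4(c) therefore forces *every* far pair in $\mathcal A$ to be good.

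*Step 2: the weights.* We have $\mathbb Ee^{\sigma(\zeta-t)}=pe^{o(s)}$. Under the tilt $e^{\sigma\zeta}$, the singular values of $Y$ are those of an $(m+2\sigma)\times m$ Gaussian matrix. By (A2) and the usual bound on the norm, they lie in $[c_1s/\sqrt m,\,3\sqrt m]$ outside probability $e^{-cs}$.

Let $\chi$ be a $1$-Lipschitz cutoff that depends only on the singular values and equals one on this event. Choose it to vanish when some singular value lies outside $[c_1s/(2\sqrt m),\,4\sqrt m]$. Put
$$\omega_1=\min\big(1,e^{2\sigma(\zeta-t)}\big)1_{\chi>0},\qquad\omega=\chi\,\omega_1.$$

Under the tilt, $\zeta$ is a sum of independent variables. Its mean is $t+O(\log\kappa)$, its variance is of order $\log\kappa$, and its Lyapunov ratio is $O(s^{-1/2})$. By the Berry–Esseen theorem, $|\zeta-t|\le1/\log n$ has tilted probability at least $(\log n)^{-C}$. Since $\omega_1\le e^{\sigma(\zeta-t)}$, both $\mathbb E\omega$ and $\mathbb E\omega_1$ equal $pe^{o(s)}$.

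Moreover, $\nabla\omega=\omega V+\varrho$ with the tame field $V=4\sigma(Y^{-1})^t1_{\zeta<t,\,\chi>0}$. Here
$$\mathbb E|\varrho|\le pe^{-cs},\qquad\bar\omega\le Cm\,\omega_1.$$

*Step 3: near pairs.* Write $\omega_1(S)=\omega_1(GU_S)$. Outside $\mathcal B$, (6.3) shows that $\zeta(GU_{S'})\ge t-\Delta/(2s)$ implies $g_{S'}\ge a-\Delta/s$. All other $S'\in\mathcal A$ have $\omega_1(S')\le e^{-\Delta/3}$. So outside $\mathcal B$, for every $S$,
$$\sum_{S'\in\mathcal A\text{ near }S}\omega_1(S')\le e^{\varepsilon s/2}+1.$$
On $\mathcal B$ this sum is at most $e^{o(\Delta)}$. Lemma 3.1 for far pairs and the bound $\omega_1\le1$ for near pairs give
$$\mathbb E_m\Big(\sum_{S\in\mathcal A}\omega_1(S)\Big)^2\le e^{o(\Delta)}(|\mathcal A|p)^2.$$
By Cauchy–Schwarz the contribution of $\mathcal B$ is therefore negligible, and
$$\mathbb E_m\sum_{\text{near pairs in }\mathcal A}\bar\omega(S)\bar\omega(S')\le e^{\varepsilon s/2+o(s)}|\mathcal A|p\le e^{-\varepsilon s/2+o(s)}(|\mathcal A|p)^2.$$

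*Step 4: conclusion.* Apply Proposition 3.2 to
$$Z=\frac1{|\mathcal A|\,\mathbb E\omega}\sum_{S\in\mathcal A}\omega(GU_S).$$
Take $k=m$ and $\theta=C\kappa^2\tau^2$, so that $k\theta=o(s)$. Let $\mathcal X$ be the set of near pairs, and let $L=\varepsilon's$ with a sufficiently small fixed $\varepsilon'<\varepsilon/12$. We obtain $Z\ge e^{-L}$ with probability tending to one.

The terms with $\zeta<t-\varepsilon/2$ contribute at most $e^{-\sigma\varepsilon/2+o(s)}=o(e^{-L})$ to $\mathbb E_mZ$. Hence, with probability tending to one, some $S\in\mathcal A$ has $\zeta(GU_S)\ge t-\varepsilon/2$. By (6.3) this set satisfies $g_S\ge a-\varepsilon/2-\epsilon_n$. ∎

## 7. Gaussian matrices and random parallelotopes

**Theorem 7.1.** *Let $X$ be a real standard Gaussian $n\times N$ matrix with $N/n\to\alpha\in(1,\infty)$. Let $M_n=\max_S|\det X_S|$ and $v_\alpha=\frac12\log\frac\alpha{\alpha-1}$. There is a deterministic sequence $b_n$ such that*
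$$\log M_n-\tfrac12\log n!-b_n\longrightarrow N(-v_\alpha,v_\alpha)\qquad\text{in distribution}.$$
*With $H$ and $\ell$ as in Section 2, it satisfies*
$$b_n=\sqrt{\tfrac H2\big(\ell+\log\ell+3-\log2+O(\ell^{-1}\log\ell)\big)}.$$

*Proof.* By Theorem 4.1, $2\log M_n=a_n+\log\det XX^t+o_P(1)$. The determinant is a product of independent variables $\chi_j^2$ with $N-n<j\le N$. Its logarithm has mean $\log n!+H-2v_\alpha+o(1)$ and variance $4v_\alpha+o(1)$, and Lyapunov's condition holds. Put $b_n=(a_n+H)/2$ and apply Lemma 2.1. The difference $a^*-a_n$ changes the expression in parentheses by $O(1/\ell)$. ∎

The largest simplex with one vertex at the origin and the others among the columns has volume $M_n/n!$. Its log-volume therefore has the same limit law.

**Corollary 7.2.** *Let $N/n\to\alpha\in(1,\infty)$. Let $Y$ be a real $n\times N$ random matrix of rank $n$ whose row space is uniformly distributed. Then*
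$$\frac{\max_S|\det Y_S|}{e^{a_n/2}\sqrt{\det YY^t}}\longrightarrow1\qquad\text{in probability}.$$

*Proof.* The ratio depends only on the row space, so Theorem 4.1 applies. ∎

The corollary covers $n$ rows of a Haar orthogonal matrix. It also covers independent centred Gaussian columns with any common non-singular covariance.

## 8. Appendix

Besides the standard concentration inequalities (see [16]), we used the following facts.

**(A1)** Let $B$ be a fixed $r\times r$ matrix and $\Xi$ an $r\times m$ standard Gaussian matrix, with $m\le r$. With probability at least $1-2e^{-t}$, all singular values of $B\Xi$ are within $C\|B\|\sqrt{m+t}$ of $|B|$. This follows from the Hanson–Wright inequality and a net argument.

**(A2)** Let $p\ge4$ and $t\ge1$. The least singular value of an $(m+p)\times m$ standard Gaussian matrix is below $(p+1)/(et\sqrt{m+p})$ with probability at most $t^{-(p+1)}$. See [5] and [12, Proposition 10.4].

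**(A3)** Let $B$ be a $k\times r$ standard Gaussian matrix with $r\asymp k-r\asymp n$, and let $\Omega=(B^tB)^{-1}$. Then
$$\mathbb E\operatorname{tr}\Omega=\frac r{k-r-1},\qquad\mathbb E\operatorname{tr}\Omega^2=\frac{r(k-1)}{(k-r)(k-r-1)(k-r-3)}.$$
Outside probability $e^{-cn}$ we have $\|\Omega\|\le C/n$, and both traces are within a factor $1+O(n^{-1/4})$ of their means. To see this, truncate the singular values of $B$ from below at $c\sqrt n$. By (A2) this changes the means by an exponentially small amount. After truncation, $\operatorname{tr}\Omega$ and $n\operatorname{tr}\Omega^2$ are $O(1/n)$-Lipschitz functions of $B$.

**(A4)** A sunflower is a family of sets whose pairwise intersections all equal one core. Its petals are the sets with the core removed. For $k,p\ge2$, any family of more than $(Ck\log p)^p$ sets of size at most $p$ contains a sunflower with $k$ petals [1, 2].
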